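\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Jaff}{J^{\mathrm{aff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oPhi}{\overline\Phi}

\title{\bf Least Favorable Priors in Witsenhausen's Counterexample:\\
Coupling-Sensitive Score Bounds and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Witsenhausen's counterexample, two controllers with different information regulate a random initial state. Wu and Verd\'u asked whether the hardest initial state of a given variance is Gaussian. We show that in general it is not. For every sufficiently small control weight $k$ we decide the question at all variances: the Gaussian is least favorable exactly when affine control is optimal for it. For every weight at which affine control can fail, the Gaussian stops being least favorable as soon as the variance crosses the known threshold. The main tool is a localized bound on a Gaussian-smoothed score in terms of the displacement of a coupling. It also shows that the transition to nonlinear control has infinite order, and gives the exact constant in the exponent. Finally, as $k\to0$, the worst-case cost at variance $\sigma^2$ is $(1+o(1))k^2\min\{\sigma^2,\frac43\log(1/k)\}$, uniformly in $\sigma$. A uniform prior attains this asymptotically and can cost $30\%$ more than the Gaussian.
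\end{abstract}

\section{Introduction}

Gaussian models in linear-quadratic control are often justified as worst cases. A linear controller has the same cost under all laws with the same second moments. If it is optimal under the Gaussian law, then no other law is harder. This reasoning is unavailable in decentralized control, where nonlinear strategies can win even under Gaussian uncertainty.

Concretely, in the problem of \citet{wit}, a first controller sees $X_0\sim P$ and moves it to $X=f(X_0)$. A second controller sees $Y=X+G$, where $G\sim\mathcal N(0,1)$ is independent of $X_0$, and estimates $X$. With $\gamma_\sigma=\mathcal N(0,\sigma^2)$, we compare $J(\gamma_\sigma)$ with $V(k,\sigma)$, where
\[
\underbrace{J(P)=\inf_{f,g}\E\bigl[k^2(X-X_0)^2+(X-g(Y))^2\bigr]}_{\text{Optimal cost}}
\quad\text{and}\quad
\underbrace{V(k,\sigma)=\sup_{\Var P\le\sigma^2}J(P)}_{\text{Worst-case cost}}.
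\]
A prior attaining the supremum is \emph{least favorable}. \citet{wv} studied $J$ as a concave function of the prior and asked whether the least favorable prior is Gaussian.

Recent work concerns the Gaussian prior itself. \citet{ll} determined the curve in the $(k,\sigma)$ plane that separates linear from nonlinear optimal control. On the linear side, the reasoning above answers the question affirmatively. On the nonlinear side, no formula for $J(\gamma_\sigma)$ is known, and the constant-factor estimates of \citet{gps} are too coarse to compare priors. Appendix~\ref{app:related} discusses these works further.

Our approach comes from the analysis of flow matching by \citet{gbk}. They smooth a coupled pair with Gaussian noise, write the velocity and score as posterior means, and control averages of their derivatives by the displacement of the pair. Here the pair consists of the best linear signal and an arbitrary competing signal, and the channel supplies the smoothing. The competitor pays for its displacement and is rewarded by the change in score. Their Example~1 shows how a rare component with negligible displacement moments can take over the posterior in the tails. We prove that, near the threshold, moving far-tail mass is the only way to beat linear control, and we find how far out it must be. Cutting off the Gaussian just inside that radius then gives a harder prior.

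Our results are the following.
\begin{itemize}[noitemsep,leftmargin=0.15in]
\item \textbf{Least Favorable Priors.} The Gaussian is not least favorable immediately beyond any point of the threshold curve. For small $k$, it is not least favorable anywhere beyond the curve (Theorem~\ref{thm:main}).
\item \textbf{Localized Score Bound and Order of the Transition.} We bound the change in score by the displacement, with a strictly better constant inside an explicit radius (Theorem~\ref{thm:score}). At distance $\eps$ past the threshold, nonlinear control gains $\exp\{-(\kappa^2+o(1))\eps^{-2}\log(1/\eps)\}$, with $\kappa$ explicit (Proposition~\ref{prop:near}).
\item \textbf{Worst-Case Cost Under Cheap Control.} We determine $V(k,\sigma)$ to leading order as $k\to0$, together with an asymptotically least favorable prior (Proposition~\ref{prop:cheap}).
\end{itemize}

\section{Problem Setup and Method}

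We call $f$ the encoder and $g$ the decoder; both are Borel. The best decoder for $f$ is $\E[X\mid Y]$, and $J(P,f)$ denotes the resulting cost. The functional $J$ is at most $1$. It is concave, being an infimum of linear functionals, and translation invariant, so we take all priors centered. We write $\phi$ and $\oPhi$ for the standard normal density and upper tail.

\subsection{Affine Control and the Critical Curve}

Under any prior of variance $\sigma^2$, the best affine pair costs
\[
\Jaff=\Jaff(k,\sigma)=\min_s\Bigl\{k^2(\sigma-s)^2+\frac{s^2}{1+s^2}\Bigr\}.
\]
Hence $J(\gamma_\sigma)\le V(k,\sigma)\le\Jaff$. Fix a minimizer $s\in(0,\sigma)$, and put $c=\sqrt{1+s^2}$ and $t=s/c$. Stationarity reads
\begin{equation}\label{eq:stat}
k^2\sigma=k^2s+s/c^4.
\end{equation}
The functions
\[
K(t)=t(2-t)(1+t)^2,\qquad \Sigma(t)=\frac1{(2-t)\sqrt{1-t^2}}
\]
increase on $(0,1)$, from $0$ to $4$ and from $\frac12$ to $\infty$ respectively. For $k<2$, let $t_c=K^{-1}(k^2)$ and $\sigma_c=\Sigma(t_c)$. For $k\ge2$, let $\sigma_c=\infty$. This parametrizes the threshold of \citet{ll}. Finally, set
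\[
\delta=K(t)-k^2,\qquad A=k^2+c^{-4}=(1+t)^2-\delta.
\]
By Lemma~\ref{lem:curve}, $\delta$ has the sign of $\sigma-\sigma_c$.

\subsection{Coupling With the Linear Signal}\label{sec:coupling}

Write $\xi=X_0/\sigma$. Any encoder couples its signal $X$ with the linear signal $s\xi$. Define
\[
D=X-s\xi,\qquad F=X-t^2Y,\qquad v=\E[D\mid Y],\qquad r=\E[F\mid Y].
\]
Thus $D$ is the displacement, and $v$ is the terminal velocity of the smoothed interpolation $s\xi+uD+G$, $0\le u\le1$. Let $q$ be the density of $Y$ and $q_0$ that of $\mathcal N(0,c^2)$. By Lemma~\ref{lem:post}, $r=(\log(q/q_0))'(Y)$ is the relative score.

\begin{lemma}[Cost Identity]\label{lem:cost}
If $X_0\sim P$ and $X=f(X_0)$ are square integrable, then
\[
J(P,f)=J^{\mathrm{lin}}(P)+A\,\E D^2-\E r^2,
\]
where $J^{\mathrm{lin}}(P)=(\Jaff-t^4)\E\xi^2+t^4$ is the cost of the linear pair $(s\xi,t^2Y)$ under $P$.
\end{lemma}

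\begin{proof}
The estimation error is $\E F^2-\E r^2$. Since $F=c^{-2}X-t^2G$, we have $\E F^2=c^{-4}\E X^2+t^4$. By \eqref{eq:stat}, the quadratic $X\mapsto k^2(X-\sigma\xi)^2+c^{-4}X^2$ is minimized at $s\xi$, and its leading coefficient is $A$.
\end{proof}

\begin{example}\label{ex:rare}
Let $\xi\sim\mathcal N(0,1)$ and $L,z>0$. Set $X=c(L+2)+z$ if $\xi\in[L,L+1]$, and $X=s\xi$ otherwise. For fixed $z$, all moments of $D$ vanish as $L\to\infty$. Yet the test $Y>c(L+2)$ detects the window with probability $1-\oPhi(z)$, and false alarms are much rarer than the window itself.
\end{example}

\section{Score Bound and Worst-Case Guarantees}

\subsection{A Localized Coupling-Sensitive Score Bound}

In the next theorem, $s$ and $\delta$ are free parameters. Define
\[
\rho(s,\delta)=\frac{2s(1+t)^3}{\delta}\sqrt{2\log(1/\delta)}.
\]

\begin{theorem}[Localized Score Bound]\label{thm:score}
Let $\xi\sim\mathcal N(0,1)$, $s>0$, and $X=s\xi+D$, where $D$ is a square-integrable function of $\xi$. Then $\E r^2\le(1+t)^2\E D^2$. Moreover, for each $\lambda\in(0,1)$ there is $\eta_0>0$, depending only on $\lambda$, such that for $0<\delta\le\eta_0t$,
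\begin{equation}\label{eq:local}
\E r^2\le(1+t)^2\,\E D^2-\delta\,\E\bigl[D^2;\,|\xi|\le\lambda\rho(s,\delta)\bigr].
\end{equation}
\end{theorem}

\begin{remark}[What Is New]
By Lemma~\ref{lem:cost}, the first inequality yields affine optimality for $\sigma\le\sigma_c$, which is due to \citet{ll}. The contribution is \eqref{eq:local}. Example~\ref{ex:rare} shows that its radius is asymptotically sharp; see Appendix~\ref{app:near}.
\end{remark}

\subsection{Hard Priors and the Main Guarantee}

For $\eps=\sigma-\sigma_c>0$ small, define
\[
\kappa=\frac{1-2t_c+2t_c^2}{(1-t_c)^2(2-t_c)},\qquad
\rho_*=\frac\kappa\eps\sqrt{2\log\frac1{k^2\eps}}.
\]

\begin{proposition}[Near-Critical Rates]\label{prop:near}
Fix $k_1<2$ and $\lambda\in(0,1)$. Let $P_\lambda$ be the standard normal law conditioned on $[-\lambda\rho_*,\lambda\rho_*]$ and rescaled to variance $\sigma^2$. As $\eps\downarrow0$, uniformly over $\eps^2\le k\le k_1$,
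\begin{align}
\Jaff-J(\gamma_\sigma)&=\exp\Bigl\{-\Bigl(\frac12+o(1)\Bigr)\rho_*^2\Bigr\},\label{eq:gauss}\\
\Jaff-J(P_\lambda)&\le\exp\Bigl\{-\Bigl(\frac{\lambda^2}{1+t_c^2}+o(1)\Bigr)\rho_*^2\Bigr\}.\label{eq:trunc}
\end{align}
\end{proposition}

For small $k$, the relevant length is $\Delta=4\sqrt{\log(1/k)}$, which satisfies $e^{-\Delta^2/8}=k^2$.

\begin{proposition}[Worst-Case Cost Under Cheap Control]\label{prop:cheap}
For all sufficiently small $k$, the uniform law $U_a$ on an interval of length $a\le\Delta-1$ satisfies $J(U_a)\ge(1-21k)k^2a^2/12$. Uniformly in $\sigma>0$,
\[
V(k,\sigma)=\bigl(1+O(\Delta^{-1})\bigr)\,k^2\min\bigl\{\sigma^2,\tfrac43\log(1/k)\bigr\},
\]
and $J(U_a)$ has the same asymptotics for $a=\min\{\sqrt{12}\sigma,\Delta-1\}$. If $\sigma^2=\frac43\log(1/k)$, then $V(k,\sigma)\ge1.3\,J(\gamma_\sigma)$ for all sufficiently small $k$.
\end{proposition}

Leading-order estimates do not separate the priors at every variance. We therefore compare the cost that the Gaussian's far tails generate per unit of variance with what that variance could generate elsewhere.

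\begin{proposition}[Tail Exchange]\label{prop:tail}
Let $0<k<2$ and $\beta=k^2\min\{1/(2\sigma),\sigma^{-4}\}$. Suppose that some prior $P'$ of finite variance $\sigma'^2>\sigma^2$ satisfies
\[
J(P')-J(\gamma_\sigma)>\beta(\sigma'^2-\sigma^2).
\]
Then $J(\gamma_\sigma)<V(k,\sigma)$.
\end{proposition}

\begin{proposition}[Marginal Cost of Variance]\label{prop:slope}
The function $j(\sigma^2)=J(\gamma_\sigma)$ is nondecreasing. For all sufficiently small $k$, we have $j'(\sigma^2)\ge2k^2\sigma^{-4}$ at every point of differentiability with $\sigma\ge\Delta/4$.
\end{proposition}

\begin{theorem}[When the Gaussian Is Least Favorable]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\sigma\le\sigma_c$, then $\gamma_\sigma$ is the only least favorable prior, up to translation.
\item For each $k_1<2$ there is $\eps_0>0$ such that $\gamma_\sigma$ is not least favorable when $k\le k_1$ and $0<\sigma-\sigma_c\le\min\{\eps_0,\sqrt k\}$.
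\item There is $k_0>0$ such that, for all $k\le k_0$ and all $\sigma>0$, the prior $\gamma_\sigma$ is least favorable if and only if $\sigma\le\sigma_c$.
\end{enumerate}
\end{theorem}

In particular, the Gaussian is least favorable at every variance if and only if $k\ge2$, and at every weight if and only if $\sigma\le\frac12$. Part (c) includes Witsenhausen's original regime $\sigma=1/k\to\infty$. Part (a) also follows quickly from \citet{ll} and is included for completeness.

\section{Conclusion}

The Gaussian is not in general the hardest initial state in Witsenhausen's problem. Near the critical curve, its tails offer a signalling opportunity that truncation removes. Under cheap control, a flat prior can be harder by a constant factor. The classification is complete for $k\le k_0$ and for $k\ge2$. For $k_0<k<2$, we have not decided variances far above the threshold. Our $k_0$ is very small, so the numerical benchmark $(k,\sigma)=(0.2,5)$ is not covered. We expect the equivalence in Theorem~\ref{thm:main}(c) to hold for all $k$.

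\subsection*{AI Use Statement}
This paper was written by an AI system. No numerical experiments were run. Descriptions of the older literature, including the attribution of the question to \citet{wv}, rest partly on recollection.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.45026(2026)]{closed} Witsenhausen's counterexample: The optimal controller is either linear or has no closed form. arXiv:2612.45026.
\bibitem[Chewi et~al.(2026)]{cep} S.~Chewi, K.~Eichinger, and A.-A.~Pooladian. Near-Lipschitz stability of the Kim--Milman flow map. arXiv:2606.23383.
\bibitem[Choudhuri and Mitra(2012)]{cm} C.~Choudhuri and U.~Mitra. On Witsenhausen's counterexample: The asymptotic vector case. \emph{IEEE Information Theory Workshop}, 2012.
\bibitem[Grover et~al.(2010)]{gps} P.~Grover, S.~Y.~Park, and A.~Sahai. The finite-dimensional Witsenhausen counterexample. arXiv:1003.0514.
\bibitem[Grover et~al.(2013)]{gws} P.~Grover, A.~B.~Wagner, and A.~Sahai. Information embedding and the triple role of control. arXiv:1306.5018.
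\bibitem[Guan et~al.(2026)]{gbk} Y.~Guan, K.~Balasubramanian, and S.~P.~Kasiviswanathan. Counterfactual generation via flow matching: Coupling-sensitive end-to-end rates. arXiv preprint, October 2026.
\bibitem[Guo et~al.(2005)]{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51:1261--1282, 2005.
\bibitem[Lu and Li(2026)]{ll} Y.~Lu and T.~Li. Linear optimality in the Witsenhausen's counterexample. arXiv:2610.25853.
\bibitem[Mitter and Sahai(1999)]{ms} S.~Mitter and A.~Sahai. Information and control: Witsenhausen revisited. In \emph{Learning, Control and Hybrid Systems}, Springer, 1999.
\bibitem[Rotkowitz(2006)]{rot} M.~Rotkowitz. Linear controllers are uniformly optimal for the Witsenhausen counterexample. \emph{IEEE Conference on Decision and Control}, 2006.
\bibitem[Witsenhausen(1968)]{wit} H.~S.~Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6:131--147, 1968.
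\bibitem[Wu and Verd\'u(2011)]{wv} Y.~Wu and S.~Verd\'u. Witsenhausen's counterexample: A view from optimal transport theory. \emph{IEEE Conference on Decision and Control}, 2011.
\end{thebibliography}

\appendix

\section{Additional Related-Work Details}\label{app:related}

The closest work is \citet{ll}, which locates the threshold under the Gaussian prior. The preprint \citet{closed} also excludes affine optimizers past it, by examining optimal strategies at infinity. The role of the tails in the threshold is therefore not new. Proposition~\ref{prop:near} adds the radius at which they matter, the size of the gain, and the comparison with another prior.

Quantizing strategies go back to \citet{wit} and \citet{ms}, and \citet{gps} proved that lattices are optimal within a constant factor for the Gaussian prior. Proposition~\ref{prop:cheap} gives the exact constant for the worst prior, using Le Cam's two-point bound. \citet{rot} treats a different worst case, an induced norm in which the noise is also adversarial.

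The inequality $\E\Lambda\ge0$ in Appendix~\ref{app:score} is a form of the comparison between rate-distortion and capacity used by \citet{gws}; see also \citet{cm}. We retain its pointwise deficit. Unlocalized bounds on relative Fisher information by squared Wasserstein distance after smoothing appear in \citet[Lemma~3.6]{cep}. Appendix~\ref{app:slope} uses the incremental-observation device of \citet{gsv}.

\section{Reader's Guide and Preliminary Lemmas}

Appendix~\ref{app:score} proves the score bound. Appendices~\ref{app:near}--\ref{app:slope} prove the four propositions, and Appendix~\ref{app:main} combines them. Beyond textbook inequalities, we use one external result: the infimum defining $J(\gamma_\sigma)$ is attained \citep{wit}. The next two lemmas are classical.

\begin{lemma}[Posterior Identities]\label{lem:post}
Let $\E X^2<\infty$ and $g(y)=\E[X\mid Y=y]$. Then $(\log q)'(y)=g(y)-y$ and $g'(y)=\Var(X\mid Y=y)$. Both $(g(y)-y)^2$ and $g'(y)$ are at most $\E(y-X)^2$.
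\end{lemma}

\begin{proof}
Differentiate $q(y)=\E\phi(y-X)$ for the identities. Both quantities are at most $\E[(y-X)^2\mid Y=y]$. The posterior reweights the law of $X$ by a decreasing function of $(y-X)^2$, so it does not increase this moment.
\end{proof}

Given a prior of variance at most $\sigma^2$, start from an encoder of cost at most $2$, and let $g$ be its best decoder. Put
\[
\psi(u)=\E(u-g(u+G))^2,\qquad R(x)=\min_u\{k^2(u-x)^2+\psi(u)\},
\]
and let $f(x)$ be the smallest minimizer. We call $(f,g)$ a \emph{reduced pair}. Its cost $\E R(X_0)$ is at most the original cost.

\begin{lemma}[Reduced Pairs]\label{lem:reduced}
The function $\psi$ is smooth, $f$ is nondecreasing, and the minimizer is unique outside a countable set. The function $\sqrt R$ is $k$-Lipschitz, and $\psi'(f(x))=2k^2(x-f(x))$, which equals $R'(x)$ almost everywhere. For $k\le2$ and a universal $C$,
\begin{equation}\label{eq:growth}
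|f(x)|+|g(x)|+\sqrt{R(x)}\le Ck^{-2}(1+\sigma+|x|).
\end{equation}
\end{lemma}

\begin{proof}
The original signal has $L^2$ norm at most $\sigma+\sqrt2/k$, so Lemma~\ref{lem:post} gives $|g(y)|\le2|y|+\sigma+\sqrt2/k$. This implies smoothness of $\psi$. Together with $k^2(f(x)-x)^2\le R(x)\le\psi(x)$, it gives \eqref{eq:growth}. If $u,u'$ are minimizers at $x,x'$, adding the two optimality inequalities gives $(u-u')(x-x')\ge0$. Monotonicity and uniqueness follow. The function $\sqrt R$ is an infimum of $k$-Lipschitz functions. The derivative formulas are the first-order condition and the envelope identity.
\end{proof}

\begin{lemma}[Near the Critical Curve]\label{lem:curve}
The number $\delta$ has the sign of $\sigma-\sigma_c$. As $\eps\downarrow0$, uniformly over $k\le k_1<2$,
\[
t\sim t_c\asymp k^2,\qquad\delta\asymp k^2\eps,\qquad\rho(s,\delta)\sim\rho_*.
\]
\end{lemma}

\begin{proof}
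If $k\ge2$, then $\delta<0$. Otherwise compare \eqref{eq:stat} with the identity $\Sigma(t)=s+s/(K(t)c^4)$. If $t>t_c$, then $\sigma>\Sigma(t)>\sigma_c$. The inequalities reverse if $t<t_c$ and are equalities if $t=t_c$. This gives the sign. Since $\Sigma'\ge\frac14$, it also gives $0<t-t_c\le4\eps$ when $\eps>0$.

The $s$-derivative of the right side of \eqref{eq:stat} is $k^2+(1-t^2)^2(1-4t^2)$. At $t=t_c$ it equals $(1+t)^2(1-4t^2(1-t)^2)\ge\frac34$. Also $ds/dt=c^3$ and $K'(t)=2(1+t)(1+2t(1-t))$. The mean value theorem yields $t-t_c\asymp k^2\eps$ and
\[
\delta\sim\frac{2k^2\eps}{c^3(1+t)(1-2t+2t^2)}.
\]
Substituting $k^2=K(t_c)$ gives the claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:score}}\label{app:score}

\emph{Step 1: an exact deficit identity.}
Let $\omega=c\xi-tY$ and $w=w(Y)=\E[\omega\mid Y]$. Direct expansion gives
\[
F=D+t\omega,\qquad\omega^2+Y^2/c^2=\xi^2+(G+D)^2.
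\]
In particular, $r=v+tw$. The function $\phi(y/c)\,\phi(c\xi-ty-w(y))$ is a probability density in $(\xi,y)$, with $y$-marginal $q_0$. The true density of $(\xi,Y)$ is $\phi(\xi)\phi(y-X)>0$. The logarithm of the true density divided by the first one is
\[
\Lambda=DG+\tfrac12D^2-\omega w+\tfrac12w^2.
\]
Let $\ell=\log(q/q_0)(Y)$ and $\Psi(x)=x+e^{-x}-1\ge0$. Since $\E e^{-\Lambda}=\E e^{-\ell}=1$, data processing for relative entropy gives
\begin{equation}\label{eq:kl}
\E\Psi(\ell)=\operatorname{KL}(q\|q_0)\le\E\Lambda=\E\Psi(\Lambda)=\tfrac12(\E D^2-\E w^2).
\end{equation}
Now $r^2=(1+t)v^2+t(1+t)w^2-t(v-w)^2$ and $\E D^2-\E v^2=\E(D-v)^2$. Hence
\[
(1+t)^2\E D^2-\E r^2=(1+t)\E(D-v)^2+t\,\E(v-w)^2+2t(1+t)\E\Lambda,
\]
which proves the first assertion.

Fix $\lambda'\in(\lambda,1)$, and write $\E_\xi$ for expectation given $\xi$. By \eqref{eq:kl}, the last display is at least $\E\mathcal D$, where
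\[
\mathcal D=\E_\xi\Bigl[(1+t)(D-v)^2+t(v-w)^2+2t(1+t)\bigl\{\lambda'\Psi(\ell)+(1-\lambda')\Psi(\Lambda)\bigr\}\Bigr]\ge0.
\]
It suffices to show that $\mathcal D<\delta D^2$ forces $|\xi|>\lambda\rho(s,\delta)$. Fix such a $\xi$, and put $b=(1+t)|D|>0$ and $\eta=\delta/t$. Below, probabilities are conditional on $\xi$, constants depend only on $\lambda'$, and $o(1)$ refers to $\eta\to0$. We have
\begin{equation}\label{eq:psi}
\E_\xi\Psi(\ell)\le\frac{\eta b^2}{2\lambda'(1+t)^3}.
\end{equation}

\emph{Step 2: the displacement is large.}
As a function of $G$, $\ell$ has derivative $r$. Moreover, $r-(1+t)D=(1+t)(v-D)+t(w-v)$. The Gaussian Poincar\'e inequality therefore gives
\[
\ell=m+(1+t)DG+e,\qquad m=\E_\xi\ell,\qquad\E_\xi e^2\le C_1\delta b^2.
\]
The event $|m+(1+t)DG|\ge b$ has probability at least $\oPhi(1)>0.15$. For small $\eta$, it follows that $|\ell|\ge b/2$ with probability at least $0.1$. Since $\Psi(x)\ge x^2/(2+|x|)$, \eqref{eq:psi} implies $b\ge1/(C\eta)$. In particular, $b\to\infty$.

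Define $z$ by $\oPhi(z)=2C_1\delta$, so that $z\sim\sqrt{2\log(1/\delta)}$, and let $y=\min\{b,z\}$. With probability at least $\oPhi(y)/2$, we have both $(1+t)DG\le-by$ and $|e|\le b$. Using $e^{-x}\le2+2\Psi(x)$, we obtain
\[
\tfrac12\oPhi(y)\,e^{b(y-1)-m}\le\E_\xi e^{-\ell}\le b^2.
\]
Also $\oPhi(y)\ge\phi(y+1)$ and $m\le1+\E_\xi\Psi(\ell)$. Taking logarithms gives
\[
y(b-y/2)-Cb\le\frac{\eta b^2}{2\lambda'(1+t)^3}.
\]
For small $\eta$ this excludes $y=b$, so $y=z<b$. The left side is then at least $bz/3$, so $z/b=O(\eta)$. Reinserting this bound yields
\begin{equation}\label{eq:b}
b\ge(1-o(1))\,2\lambda'(1+t)^3z/\eta.
\end{equation}

\emph{Step 3: the source point is far out.}
Put $u=w-D$ and $\chi=(1+t)D-\xi/c$. Then $D-\omega=\chi+tG$, and
\[
\Lambda=D\bigl(\chi+(1+t)G\bigr)+u(\chi+tG)+\tfrac12u^2.
\]
From $\mathcal D<\delta D^2$ we have $\E_\xi u^2\le C\eta D^2$ and $\E_\xi\Lambda\le1+C\eta D^2=o(D^2)$. Therefore
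\[
D\chi\le C\sqrt\eta\,|D|(|\chi|+1)+o(D^2).
\]
Either $D\chi\le0$, or this gives $|\chi|=o(|D|)$. In both cases, $|\xi|\ge(1-o(1))cb$. By \eqref{eq:b} and $ct=s$, we conclude that $|\xi|\ge(\lambda'-o(1))\rho(s,\delta)$. \qed

\section{Proof of Proposition~\ref{prop:near}}\label{app:near}

Write $\poly$ for any factor bounded by $C\eps^{-C}$, where $C$ depends only on $k_1$ and the fixed parameters chosen below. By Lemma~\ref{lem:curve} and $k\ge\eps^2$, the quantities $k^{-1}$, $\delta^{-1}$ and $\rho_*$ are of this kind. We also have $\delta/t\to0$ and $\rho_*\ge1/\eps$ for small $\eps$. Thus $\poly=e^{o(\rho_*)}$. By Lemma~\ref{lem:reduced}, lower bounds on costs need only be proved for encoders with $|D|\le\poly\cdot(1+|\xi|)$.

\emph{Step 1: upper bound in \eqref{eq:gauss}.}
For any fixed $\mu\in(0,1)$, Lemma~\ref{lem:cost} and Theorem~\ref{thm:score} give
\[
\Jaff-J(\gamma_\sigma,f)\le\delta\,\E[D^2;|\xi|>\mu\rho(s,\delta)]\le\poly\cdot e^{-\mu^2\rho(s,\delta)^2/2}.
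\]
Let $\mu\uparrow1$.

\emph{Step 2: lower bound in \eqref{eq:gauss}.}
Fix $\mu>1$. Use Example~\ref{ex:rare} with $L=\mu\rho(s,\delta)$ and $z=\sqrt{2\log(1/\delta)}$. The window has probability $p\ge\phi(L+1)$. Let
\[
b=c(L+2)+z,\qquad H=b/c^2,\qquad D_1=b-sL,\qquad h=H\,\mathbf 1\{Y>c(L+2)\}.
\]
Then $H\asymp D_1\asymp L$, $\E D^2\le pD_1^2$, and $\E r^2\ge\E[2Fh-h^2]$.

On the window, $F=H-t^2G$, so the conditional mean of $2Fh-h^2$ is
\[
H^2(1-\oPhi(z))-2Ht^2\phi(z)=H^2-o(\delta L^2).
\]
Off the window, $(F,Y)$ agrees with its value under the linear encoder. For that encoder, $F$ is independent of $Y\sim\mathcal N(0,c^2)$ and $\E F^2\le1$. This part therefore contributes at most $(2H+H^2)\oPhi(L+2)\le CL^2e^{-L}p=o(\delta L^2)p$ in absolute value.

Next, $H=(1+t)D_1-t(1+t)(z+2c)$, and $\delta D_1\ge\delta(c-s)L=2\mu t(1+t)^2z$. Consequently,
\[
H^2-AD_1^2\ge\delta D_1^2-2t(1+t)^2(z+2c)D_1\ge\Bigl(1-\frac1\mu-o(1)\Bigr)\delta D_1^2.
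\]
For small $\eps$, the gain $\E r^2-A\E D^2$ is thus at least $\delta\phi(L+1)$. Let $\mu\downarrow1$.

\emph{Step 3: extending an encoder for the truncated prior.}
Now put $L=\lambda\rho_*$. Let $\xi\sim\mathcal N(0,1)$ and $\mathcal T=\{|\xi|>L\}$. The prior $P_\lambda$ is the law of $\sigma'\xi$ given $\mathcal T^c$, where $0<\sigma'-\sigma=O(L\phi(L))=o(\eps)$. From here on, $s,t,\delta,A$ refer to $(k,\sigma')$; they have the same asymptotics as before.

Given an encoder $f$ for $P_\lambda$, set $D=(f(\sigma'\xi)-s\xi)\mathbf 1_{\mathcal T^c}$ and $X=s\xi+D$. Define $Y,F,r,q$ from this extended encoder, and put
\[
\pi=\PP(\mathcal T\mid Y),\qquad n=\E[F\mathbf 1_{\mathcal T}\mid Y],\qquad r_P=\frac{r-n}{1-\pi}.
\]
Apply Lemma~\ref{lem:cost} conditionally on $\mathcal T^c$. Every linear pair costs at least $\Jaff(k,\sigma)$ under $P_\lambda$, so
\begin{equation}\label{eq:ext}
\PP(\mathcal T^c)\bigl(J(P_\lambda,f)-\Jaff(k,\sigma)\bigr)\ge A\,\E D^2-\E[(1-\pi)r_P^2].
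\end{equation}
Fix $\nu>0$ and $\mu$ with $\lambda(1+\nu)<\mu<1$. For small $\eps$, we have $L\le\mu\rho(s,(1+\nu)\delta)$. Since $D$ vanishes on $\mathcal T$, Theorem~\ref{thm:score} gives
\begin{equation}\label{eq:coerc}
\E r^2\le(A-\nu\delta)\E D^2.
\end{equation}

\emph{Step 4: the added tail has little posterior weight.}
Let $\pi_0(y)=\PP(\mathcal T\mid s\xi+G=y)$. Two conditionally independent copies $\xi,\xi'$ given $s\xi+G$ are jointly normal with correlation $t^2$. If both exceed $L$ in modulus, then $|\xi+\xi'|$ or $|\xi-\xi'|$ exceeds $2L$. Hence
\[
\int\pi_0^2q_0\le\tau^2:=4e^{-L^2/(1+t^2)}.
\]
Because $D=0$ on $\mathcal T$, we have $\pi q=\pi_0q_0$. Let $S=\{q<q_0/4\}$. By \eqref{eq:kl},
\[
\frac14\int_Sq_0\le\int(\sqrt q-\sqrt{q_0})^2\le\operatorname{KL}(q\|q_0)\le\frac12\E D^2.
\]
Off $S$ we have $\pi^2q\le4\pi_0^2q_0$, and on $S$ we have $\pi^2q\le\pi_0q_0$. Cauchy--Schwarz now gives
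\begin{equation}\label{eq:pi}
\E\pi^2\le4\tau^2+\sqrt2\,\tau\|D\|_2.
\end{equation}

\emph{Step 5: conclusion.}
Let $\zeta=\delta^2$. On $\{\pi\le\zeta\}$, Young's inequality gives $(1-\pi)r_P^2\le(1+4\zeta)r^2+4n^2/\zeta$. On $\{\pi>\zeta\}$, use $(1-\pi)r_P^2\le\E[F^2\mid Y]$.

Since $|F|\le\poly\cdot(1+|\xi|+|G|)$, there is $M=\poly$ such that $\E[F^2;|F|>M]\le\tau^2$. It follows that
\[
\E n^2\le2M^2\E\pi^2+2\tau^2,\qquad\E[F^2;\pi>\zeta]\le M^2\zeta^{-2}\E\pi^2+\tau^2.
\]
By \eqref{eq:coerc} and \eqref{eq:pi}, the right side of \eqref{eq:ext} is at least
\[
\tfrac12\nu\delta\|D\|_2^2-\poly\cdot(\tau^2+\tau\|D\|_2)\ge-\poly\cdot\tau^2.
\]
This bound does not depend on $f$, which proves \eqref{eq:trunc}. \qed

\section{Proof of Proposition~\ref{prop:cheap}}

\begin{lemma}[Separation of Accurately Decoded Points]\label{lem:sep}
Let $k$ be sufficiently small and $0<a\le4\Delta$. For any decoder, if $\psi(u),\psi(u')\le k^2a^2$, then $|u-u'|\le3ka$ or $|u-u'|\ge\Delta-1$.
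\end{lemma}

\begin{proof}
Let $d=|u-u'|$. Integrating $(u-g(y))^2+(u'-g(y))^2\ge d^2/2$ against $\min\{\phi(y-u),\phi(y-u')\}$ gives $d^2\oPhi(d/2)\le2k^2a^2$. If $d\le1$, then $d\le3ka$ because $\oPhi(1/2)>0.3$. If $1<d<\Delta-1$, the left side is at least $\oPhi((\Delta-1)/2)\ge k^2e^{\Delta/4}/(C\Delta)$. This exceeds $32k^2\Delta^2$ for small $k$, a contradiction.
\end{proof}

\emph{Step 1: the uniform prior.}
Fix a pair $(f,g)$ and let $S=\{\psi\le k^2a^2\}$. The conditional cost at $x$ is at least $k^2\min\{\dist(x,S),a\}^2$, so we may assume $S\ne\emptyset$. Choose a maximal $(\Delta-1)$-separated subset $S'\subset S$. By Lemma~\ref{lem:sep}, every point of $S$ is within $3ka$ of $S'$.

Let $n(x)$ be the nearest point of $S'$, with ties broken to the left. The map $x\mapsto x-n(x)$ is a piecewise translation. It is injective on $[-a/2,a/2)$ because $a\le\Delta-1$. Thus $X_0-n(X_0)$ has density at most $1/a$, and $\E\min\{\dist(X_0,S'),a\}^2\ge a^2/12$. Minkowski's inequality gives
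\[
J(U_a)\ge k^2\bigl(a/\sqrt{12}-3ka\bigr)^2\ge(1-21k)k^2a^2/12.
\]

\emph{Step 2: arbitrary priors.}
The zero encoder costs at most $k^2\sigma^2$. Alternatively, let both controllers round to the lattice $\theta+\Delta\mathbb Z$. The estimation error is at most $2|G|\mathbf 1\{|G|\ge\Delta/2\}$, so
\begin{equation}\label{eq:lattice}
J(P)\le k^2\,\E\dist(X_0,\theta+\Delta\mathbb Z)^2+Ck^2\Delta.
\end{equation}
Averaging over $\theta\in[0,\Delta]$ gives $J(P)\le k^2\Delta^2/12+Ck^2\Delta$. Together with Step~1, this proves the asymptotic formula.

\emph{Step 3: the Gaussian prior.}
Let $\sigma^2=\Delta^2/12$. Use the Fourier series $\dist(x,\mathbb Z)^2=\frac1{12}+\sum_{m\ge1}(-1)^m(\pi m)^{-2}\cos(2\pi mx)$. Its Gaussian expectation is an alternating series, so \eqref{eq:lattice} with $\theta=0$ yields
\[
\limsup_{k\to0}\frac{J(\gamma_\sigma)}{k^2\sigma^2}\le1-\frac{12}{\pi^2}e^{-\pi^2/6}+\frac3{\pi^2}e^{-2\pi^2/3}<0.766<\frac1{1.3}.
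\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:tail}}

Fix $k,\sigma$ and let $L\to\infty$; constants do not depend on $L$. Let $\xi\sim\mathcal N(0,1)$ and $p_L=\PP(|\xi|>L)$, and let $Q_L$ be the law of $\sigma\xi$ given $|\xi|\le L$. Choose a reduced pair whose cost under $Q_L$ is within $e^{-L^2}$ of $J(Q_L)$. Write $\hat f(x)=f(\sigma x)$ and $\hat R(x)=R(\sigma x)$. By Lemma~\ref{lem:reduced}, $\hat R(0)\le C$, and $|\hat f|$, $|g|$ and $|\hat R'|$ are at most $C(1+|x|)$.

\emph{Step 1: a signalling test.}
Fix $\theta\in\mathbb R$. We claim that, for $3\le T\le L$,
\begin{equation}\label{eq:test}
\sup_{|x|<T}\Bigl\{\hat f(x)+\sqrt{T^2-x^2}\Bigr\}\le\theta T
\quad\Longrightarrow\quad
\hat R(T)\le k^2(\theta-\sigma)^2T^2+CT^{3/2}.
\end{equation}
Modify the pair as follows. The encoder sends $b=\theta T+\sqrt T$ when $\xi\in(T-2,T-1)$, and the decoder outputs $b$ when $Y>\theta T$.

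On this window, the old conditional cost is at least $\hat R(T)-CT$, and the new one is at most $k^2(\theta-\sigma)^2T^2+CT^{3/2}$. Off the window, the loss changes only if $Y>\theta T$, which by hypothesis requires $\xi^2+G^2\ge T^2$. The Gaussian expectation of the increase there is at most $CT^2e^{-T^2/2}$. The window has Gaussian mass at least $\phi(T-1)$, and $T^2e^{-T^2/2}+e^{-L^2}\le C\phi(T-1)$. Near-optimality therefore gives \eqref{eq:test}.

\emph{Step 2: two bounds at the edge.}
Fix $\nu\in(0,\frac12)$. If $\hat f(T)\le(\sigma-\frac12-\nu)T$, monotonicity lets us apply \eqref{eq:test} with $\theta=\sigma+\frac12-\nu$. This gives
\[
k^2(\tfrac12+\nu)^2T^2\le\hat R(T)\le k^2(\tfrac12-\nu)^2T^2+CT^{3/2},
\]
so $T\le C_\nu$. Hence $\hat R'(x)=2k^2\sigma(\sigma x-\hat f(x))\le k^2\sigma(1+2\nu)x$ almost everywhere on $[C_\nu,L]$. Since $\nu$ is arbitrary, $\hat R(L)\le(k^2\sigma/2+o(1))L^2$.

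For the second bound, let $T$ maximize $\hat R$ on $[0,L]$. If $T<3$, then $\hat R(L)\le C$. Otherwise, for $0\le x<T$,
\[
0\le\hat R(T)-\hat R(x)\le k^2\bigl[(\hat f(x)-\sigma T)^2-(\hat f(x)-\sigma x)^2\bigr].
\]
Thus $\hat f(x)\le\sigma(T+x)/2$ there, and monotonicity gives $\hat f(x)\le\sigma T/2$ for $x<0$. The supremum in \eqref{eq:test} is then at most $\frac12(\sigma+\sqrt{\sigma^2+4})T\le(\sigma+1/\sigma)T$. So $\hat R(L)\le\hat R(T)\le k^2L^2/\sigma^2+CL^{3/2}$.

The negative half-line is treated in the same way. Together, these bounds give $\hat R(\pm L)\le(\beta+o(1))\sigma^2L^2$.

\emph{Step 3: reinvesting the variance.}
For $|x|>L$, we have $\hat R(x)\le\max_\pm\hat R(\pm L)+C(x^2-L^2)$. Also $\E[\xi^2-L^2\mid|\xi|>L]=O(1)$. Using the same pair under $\gamma_\sigma$ gives
\[
J(\gamma_\sigma)\le J(Q_L)+(\beta+o(1))\sigma^2L^2p_L.
\]
Since $\sigma^2-\Var Q_L\sim\sigma^2L^2p_L$, the mixture $P=(1-m)Q_L+mP'$ has variance $\sigma^2$ for some $m\sim\sigma^2L^2p_L/(\sigma'^2-\sigma^2)$. By concavity,
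\[
J(P)-J(\gamma_\sigma)\ge m\bigl[J(P')-J(\gamma_\sigma)-(\beta+o(1))(\sigma'^2-\sigma^2)\bigr],
\]
which is positive for large $L$. \qed

\section{Proof of Proposition~\ref{prop:slope}}\label{app:slope}

Take an optimal encoder for $\gamma_\sigma$ and its best decoder $g$. By optimality and Lemma~\ref{lem:reduced}, the encoder agrees almost everywhere with the reduced encoder $f$. Put
\[
e=X-g(Y),\qquad W=g'(Y)=\Var(X\mid Y),\qquad\Gamma=\Cov(X,X_0\mid Y).
\]
The polynomial bounds in Lemmas~\ref{lem:post} and~\ref{lem:reduced} justify the differentiations below.

\emph{Step 1: side information.}
For $h\in(0,1)$ and an independent standard normal $N$, let $M=hX_0+\sigma\sqrt{h(1-h)}N$. Given $M$, the state is $\mathcal N(M,(1-h)\sigma^2)$. Keep the encoder and reveal $M$ to the decoder. Linear regression on $M$, conditionally on $Y$, shows that
\[
j(\sigma^2)-j((1-h)\sigma^2)\ge\E\frac{\Cov(X,M\mid Y)^2}{\Var(M\mid Y)}
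=\E\frac{h\Gamma^2}{h\Var(X_0\mid Y)+(1-h)\sigma^2}.
\]
So $j$ is nondecreasing. At a point of differentiability, Fatou's lemma gives
\begin{equation}\label{eq:side}
\sigma^4j'(\sigma^2)\ge\E\Gamma^2.
\end{equation}
From now on, $j$ is differentiable at $\sigma^2$, $\sigma\ge\Delta/4$, and $k$ is small. By Proposition~\ref{prop:cheap}, $j\le k^2\Delta^2\le1$.

\emph{Step 2: stationarity identities.}
Let $B=k^2\E[X_0(X_0-X)]$. Replacing $X_0$ by $(1+h)X_0$ while keeping $X$ gives an upper bound on $j((1+h)^2\sigma^2)$, with equality at $h=0$. Differentiating yields $B=\sigma^2j'(\sigma^2)\ge0$.

By Lemma~\ref{lem:reduced}, $k^2(X_0-X)=\frac12\psi'(X)=\E[e(1-W)\mid X_0]$. Multiplying by $X_0$ and by $X$, and taking expectations, gives
\begin{equation}\label{eq:ids}
\E[\Gamma W]=\E\Gamma-B,\qquad\E W^2=j(\sigma^2)-B\le k^2\Delta^2.
\end{equation}
Next, differentiate $\frac12\psi'(u)=\int(u-g(y))(1-g'(y))\phi(y-u)\,dy$ and use $\E[eG\mid Y]=-W$. This gives $\frac12\E\psi''(X)=\E(1-W)^2\le2$. Differentiating the first-order condition gives $f'(x)\{1+\psi''(f(x))/(2k^2)\}=1$ almost everywhere. Therefore
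\begin{equation}\label{eq:inv}
\E[1/f'(X_0)]\le3/k^2.
\end{equation}

\emph{Step 3: many intervals are nearly, but not exactly, collapsed.}
Divide $[-\sigma,\sigma]$ into $n$ intervals of equal length $l\in[\Delta/300,\Delta/150]$. The prior density there lies between $1/(5\sigma)$ and $2/(5\sigma)$. Call an interval $I$ good if
\[
\inf_IR\le10k^2\Delta^2,\qquad\int_I\frac{dx}{f'(x)}\le\frac{30l}{k^2},\qquad\sup_If-\inf_If\le\frac\Delta2.
\]
Each condition fails for at most $n/4$ intervals. For the first two, use Markov's inequality with $\E R(X_0)\le k^2\Delta^2$ and \eqref{eq:inv}. For the third, $\|X\|_2\le\sigma+\Delta\le5\sigma$ and monotonicity give $f(\sigma)-f(-\sigma)\le26\sigma=13nl$. The good intervals thus have total probability at least $1/10$.

On a good interval, $\psi\circ f\le R\le16k^2\Delta^2$ because $\sqrt R$ is $k$-Lipschitz. Lemma~\ref{lem:sep} with $a=4\Delta$ shows that $f$ varies there by at most $12k\Delta\le1$.

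\emph{Step 4: a lower bound on the posterior covariance.}
Complete the partition with two half-lines. Given $Y$, the conditional means of $X$ and $X_0$ on the cells are both nondecreasing from left to right. By the law of total covariance, $\E\Gamma$ is at least the average within-cell posterior covariance. Let $P_I$ and $q_I$ be the law of $X_0$ and the density of $Y$ given $X_0\in I$. The contribution of $I$ is
\[
\frac{\PP(X_0\in I)}2\iint(f(x)-f(x'))(x-x')
\left[\int\frac{\phi(y-f(x))\phi(y-f(x'))}{q_I(y)}\,dy\right]P_I(dx)P_I(dx').
\]
The integrand is nonnegative. By Cauchy--Schwarz, the bracket is at least $e^{-(f(x)-f(x'))^2/4}$, which exceeds $\frac12$ on a good interval.

Restrict $x$ to the right third of a good interval and $x'$ to its left third. Each third has $P_I$-mass at least $1/6$. We have $x-x'\ge l/3$, and Cauchy--Schwarz on the middle third gives
\[
f(x)-f(x')\ge\frac{(l/3)^2}{\int_I(1/f')}\ge\frac{k^2l}{270}.
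\]
Hence $\E\Gamma\ge c_0k^2\Delta^2$ for a universal $c_0>0$.

\emph{Step 5: conclusion.}
If $B\ge k^2$, then $\sigma^4j'=\sigma^2B\ge2k^2$ for small $k$. Otherwise, \eqref{eq:side}, \eqref{eq:ids} and Cauchy--Schwarz give
\[
\sigma^4j'(\sigma^2)\ge\frac{(\E\Gamma-B)^2}{\E W^2}\ge\frac{c_0^2}4k^2\Delta^2\ge2k^2
\]
once $k$ is below a universal constant. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (a).}
Here $\delta\le0$, so Lemma~\ref{lem:cost} and the first inequality of Theorem~\ref{thm:score} give $J(\gamma_\sigma)=\Jaff\ge V(k,\sigma)$. Suppose that a centered $P$ of variance at most $\sigma^2$ also has cost $\Jaff$. Lemma~\ref{lem:cost} with $D=0$ forces $r=0$, so $s\xi+G\sim\mathcal N(0,c^2)$. Comparing characteristic functions gives $P=\gamma_\sigma$.

\emph{Part (b).}
Choose $\lambda<1$ with $2\lambda^2>1+t_c(k_1)^2$. Proposition~\ref{prop:near} gives $J(P_\lambda)>J(\gamma_\sigma)$ for all sufficiently small $\eps$, uniformly over $\eps^2\le k\le k_1$.

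\emph{Part (c).}
Let $k$ be small, $\sigma>\sigma_c$, and $\sigma'=1.1\sigma$. There are three ranges.

If $\sigma\le\frac12+\sqrt k$, then $\eps\le\sqrt k$ because $\sigma_c>\frac12$. Part (b) with $k_1=1$ applies.

If $\frac12+\sqrt k<\sigma<\Delta/4$, let $P'$ be uniform with variance $\sigma'^2$. Its support has length below $0.96\Delta\le\Delta-1$. Proposition~\ref{prop:cheap} and $J(\gamma_\sigma)\le k^2\sigma^2$ give
\[
\frac{J(P')-J(\gamma_\sigma)}{\sigma'^2-\sigma^2}\ge(1-122k)k^2>\frac{k^2}{2\sigma}\ge\beta.
\]

If $\sigma\ge\Delta/4$, let $P'=\gamma_{\sigma'}$. The increment of a nondecreasing function is at least the integral of its derivative. Proposition~\ref{prop:slope} therefore gives
\[
\frac{J(P')-J(\gamma_\sigma)}{\sigma'^2-\sigma^2}\ge\frac{2k^2}{\sigma'^4}>\frac{k^2}{\sigma^4}\ge\beta.
\]
In the last two ranges, Proposition~\ref{prop:tail} shows that $\gamma_\sigma$ is not least favorable. All smallness conditions on $k$ are independent of $\sigma$, and part (a) gives the converse. \qed

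\end{document}
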